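# A short proof that path-based interval convexities filter the single-link hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand and Diatta associated a sequence of interval convexities with any dissimilarity, by means of minimax paths of bounded length. Their main theorem states that this sequence is nested, and leads from the Apresjan hierarchy to the single-link hierarchy. Here, we give a short and self-contained proof of this theorem, without case analysis. We show that the $\ell$-th convexity lies between the $\ell$-th and $(\ell+1)$-th terms of a more elementary sequence, defined by comparing the diameter of a subset with its split. Both parts of the theorem follow from this double inclusion, which also determines the chaining-length of each single-link cluster to within one unit.

*Keywords:* Apresjan hierarchy, Interval convexity, Single-link hierarchy, Path-based dissimilarities, Split

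## 1. Introduction

A cluster is expected to be both cohesive and isolated, and these requirements can be formalized with various degrees of severity. An Apresjan cluster [1] is a subset each of whose elements is closer to all the other elements than to any outsider. A single-link cluster need only be a connected component of some threshold graph. Every Apresjan cluster is known to be a single-link cluster [5, 2, 7]. Bertrand and Diatta [4] refined this inclusion into a whole chain. They consider the dissimilarities $\delta_\ell$ obtained from a dissimilarity $\delta$ by minimizing the largest edge weight over paths of length at most $\ell$ (cf. [9]), together with interval functions $J_\ell$ whose convex subsets are the Apresjan clusters of $\delta_\ell$. Their main result [4, Theorem 26] asserts that the induced convexities increase with $\ell$ and end at the single-link hierarchy.

The only earlier proof of this theorem known to us is the original one. It establishes monotonicity by a nested case analysis of an optimal path leaving the cluster, and identifies the last convexity through separate results on threshold graphs. The present note relies instead on the *split* of a subset, i.e. the least weight of an edge leaving it (cf. [6]). Subsets whose diameter is less than their split are a familiar type of cluster. Kuroda et al. [8] call them globally separated, and note that they are Apresjan clusters and that, for the subdominant ultrametric, they are the single-link clusters. Our key observation is a converse that costs one edge: *every Apresjan cluster of $\delta_\ell$ is globally separated for $\delta_{\ell+1}$*. We obtain:

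- A direct proof of the theorem of Bertrand and Diatta, for an arbitrary dissimilarity;
- Lower and upper bounds, differing by one, on the index at which a single-link cluster enters the sequence.

Section 2 gathers the definitions, and Section 3 contains the whole proof, which uses no external result. Section 4 derives the bounds just mentioned and recovers the companion filtration by weak hierarchies. Section 5 compares the argument with the original one.

## 2. Background

Throughout, $S$ is a finite set of size $n\ge 2$ and $\delta$ is a *dissimilarity* on $S$, i.e. a real-valued map such that $\delta(x,y)=\delta(y,x)\ge\delta(x,x)=0$ for all $x,y\in S$. Ties, and zero values between distinct elements, are allowed. For $\alpha\ge0$, the threshold graph $\Gamma(\alpha)$ has vertex set $S$, and its edges are the pairs $xy$ with $\delta(x,y)\le\alpha$. The *single-link hierarchy* $\mathcal H_{\rm SL}(\delta)$ consists of the connected components of all these graphs.

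An *$\ell$-walk* from $x$ to $y$ is a sequence $u_0u_1\dots u_\ell$ of elements of $S$, not necessarily distinct, with $u_0=x$ and $u_\ell=y$. Its *value* is the largest of the weights $\delta(u_{i-1},u_i)$ of its steps, and is $0$ if there is no step. For $\ell\ge1$, let
$$\delta_\ell(x,y)=\text{the least value of an $\ell$-walk from $x$ to $y$}.$$
Equivalently, the minimum may be taken over simple paths of length at most $\ell$, as in [4]. Indeed, erasing the loops of a walk cannot increase its value, and repeating the last vertex of a path leaves its value unchanged. Thus each $\delta_\ell$ is a dissimilarity, $\delta_1=\delta$, and $\delta_n=\delta_{n-1}$.

Following [4], let $g_\ell(x,y)$ be the set of vertices of all simple paths that start at $x$, have length at most $\ell$, and have value at most $\delta_\ell(x,y)$. Any initial part of such a path is again such a path, so that
$$g_\ell(x,y)=\{z\in S\mid \delta_\ell(x,z)\le\delta_\ell(x,y)\}.$$
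The interval function $J_\ell$ is defined by $J_\ell(x,y)=g_\ell(x,y)\cup g_\ell(y,x)$.

Given a map $I:S\times S\to2^S$, a subset $A$ is *$I$-convex* if $I(x,y)\subseteq A$ for all $x,y\in A$. As usual when convexities are compared with hierarchies, we disregard the empty set, and write $\mathrm{conv}(I)$ for the collection of nonempty $I$-convex subsets. A subset $A$ is $J_\ell$-convex if and only if it contains $g_\ell(x,y)$ for all $x,y\in A$, that is, if and only if
$$\delta_\ell(x,y)<\delta_\ell(x,z)\qquad\text{for all }x,y\in A\text{ and }z\notin A. \tag{1}$$
This is the condition defining the Apresjan clusters of $\delta_\ell$. In particular, $\mathrm{conv}(J_1)$ is the *Apresjan hierarchy* $\mathcal H_{\mathcal A}(\delta)$.

## 3. From separated subsets to the single-link hierarchy

**Definition 1.** The *split* of a nonempty subset $A\subseteq S$ is
$$\sigma(A)=\min\{\delta(a,b)\mid a\in A,\ b\notin A\},$$
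with $\sigma(S)=+\infty$. For $\ell\ge1$, we denote by $\mathcal G_\ell$ the collection of nonempty subsets $A$ such that $\delta_\ell(x,y)<\sigma(A)$ for all $x,y\in A$.

**Proposition 2.** *For all $\ell\ge1$, we have*
$$\mathcal G_\ell\subseteq\mathrm{conv}(J_\ell)\subseteq\mathcal G_{\ell+1}.$$

PROOF. The set $S$ belongs to all three collections, so let $A$ be a nonempty proper subset, and write $\sigma=\sigma(A)$.

A walk from $x\in A$ to $z\notin A$ has a step that leaves $A$, so that $\delta_\ell(x,z)\ge\sigma$. Hence every member of $\mathcal G_\ell$ satisfies (1), which is the first inclusion.

Assume now that $A$ satisfies (1), and let $x,y\in A$. Choose $a\in A$ and $b\notin A$ with $\delta(a,b)=\sigma$. By (1),
$$\delta_\ell(a,x)<\delta_\ell(a,b)\le\sigma,$$
so there is an $\ell$-walk $x\,u_1\dots u_\ell$, with $u_\ell=a$, of value less than $\sigma$. Since $\delta(x,u_1)<\sigma$, we have $u_1\in A$. Moreover, $u_1\dots u_\ell\,b$ is an $\ell$-walk of value $\sigma$. By (1) again,
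$$\delta_\ell(u_1,y)<\delta_\ell(u_1,b)\le\sigma.$$
Placing $x$ in front of an optimal $\ell$-walk from $u_1$ to $y$, we obtain
$$\delta_{\ell+1}(x,y)\le\max\{\delta(x,u_1),\delta_\ell(u_1,y)\}<\sigma.$$
Therefore $A\in\mathcal G_{\ell+1}$. □

**Theorem 3** (Bertrand and Diatta [4, Theorem 26]). *Let $\delta$ be any dissimilarity on $S$. Then:*

(i) $\mathrm{conv}(J_{n-1})=\mathcal H_{\rm SL}(\delta)$.

(ii) $\mathrm{conv}(J_{\ell_1})\subseteq\mathrm{conv}(J_{\ell_2})$ *whenever* $1\le\ell_1\le\ell_2\le n-1$.

PROOF. (i). Since $\delta_n=\delta_{n-1}$, we have $\mathcal G_n=\mathcal G_{n-1}$, and Proposition 2 gives $\mathrm{conv}(J_{n-1})=\mathcal G_{n-1}$. Now, a nonempty subset $A$ is a connected component of $\Gamma(\alpha)$ if and only if any two of its elements are joined by a path of $\Gamma(\alpha)$ and no edge of $\Gamma(\alpha)$ leaves $A$. These two conditions read
$$\max_{x,y\in A}\delta_{n-1}(x,y)\le\alpha<\sigma(A).$$
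Such an $\alpha$ exists if and only if $A\in\mathcal G_{n-1}$.

(ii). By Proposition 2, $\mathrm{conv}(J_\ell)\subseteq\mathcal G_{\ell+1}\subseteq\mathrm{conv}(J_{\ell+1})$ for all $\ell\ge1$. □

In particular, each $\mathrm{conv}(J_\ell)$ is hierarchical, being a subcollection of $\mathcal H_{\rm SL}(\delta)$, and we have the filtration
$$\mathcal H_{\mathcal A}(\delta)=\mathrm{conv}(J_1)\subseteq\mathrm{conv}(J_2)\subseteq\dots\subseteq\mathrm{conv}(J_{n-1})=\mathcal H_{\rm SL}(\delta).$$

## 4. Consequences for chaining-lengths and weak hierarchies

### 4.1. Chaining-lengths

The *chaining-length* $\lambda(A)$ of a single-link cluster $A$ is the least $\ell\ge1$ for which $A$ is $J_\ell$-convex [4]. Let $d(A)$ be the diameter of $A$, counted in edges, in the graph whose edges are the pairs $xy$ with $\delta(x,y)<\sigma(A)$.

**Corollary 4.** *Every single-link cluster $A$ with at least two elements satisfies*
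$$d(A)-1\le\lambda(A)\le d(A).$$

PROOF. By definition, $A\in\mathcal G_\ell$ if and only if $d(A)\le\ell$. The first inclusion of Proposition 2, with $\ell=d(A)$, gives $\lambda(A)\le d(A)$. The second, with $\ell=\lambda(A)$, gives $d(A)\le\lambda(A)+1$. □

An upper bound of the same kind follows from [4, Proposition 24], where the diameter is measured in the first threshold graph in which $A$ is connected. Measuring it in the last threshold graph of which $A$ is a component is what provides the lower bound. The next example shows that both bounds are attained, and that both inclusions of Proposition 2 may be strict.

**Example 5.** Let $S=\{a,b,x,y\}$ and $t\in\{3,4\}$, and let $\delta$ be given by the following table.

| $\delta$ | $x$ | $y$ | $b$ |
|---|---|---|---|
| $a$ | 1 | 1 | 2 |
| $x$ | – | 3 | $t$ |
| $y$ | – | – | $t$ |

The subset $A=\{a,x,y\}$ has $\sigma(A)=2$ and $d(A)=2$, so that $A\in\mathcal G_2\setminus\mathcal G_1$. If $t=4$, then (1) holds for $\ell=1$, and $\lambda(A)=1$. If $t=3$, it fails because $\delta(x,y)=\delta(x,b)$, and $\lambda(A)=2$.

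### 4.2. Weak hierarchies

For completeness, we recover the second filtration of [4, Section 7], which is deduced from Theorem 3 essentially as in that paper. A collection is *weakly hierarchical* if, among any three of its members, two have the same intersection as all three. Let $M_\ell(x,y)=g_\ell(x,y)\cap g_\ell(y,x)$. The collection $\mathcal W_{\mathcal{BD}}(\delta)=\mathrm{conv}(M_1)$ is the weak hierarchy of Bandelt and Dress [3]. For $1\le\ell\le n-1$, let
$$\mathcal W_\ell=\mathrm{conv}(M_1)\cap\bigcup_{k=1}^{\ell}\mathrm{conv}(M_{n-k}).$$

**Corollary 6.** *The following statements hold.*

(i) $\mathrm{conv}(J_k)\subseteq\mathrm{conv}(M_\ell)$ *whenever* $1\le k\le\ell\le n-1$.

(ii) $\mathcal H_{\mathcal A}(\delta)\subseteq\mathcal W_1\subseteq\mathcal H_{\rm SL}(\delta)$.

(iii) $\mathcal W_1\subseteq\dots\subseteq\mathcal W_{n-1}=\mathcal W_{\mathcal{BD}}(\delta)$, *and each $\mathcal W_\ell$ is weakly hierarchical.*

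PROOF. (i). This follows from Theorem 3-(ii) and $M_\ell(x,y)\subseteq J_\ell(x,y)$.

(ii). The first inclusion results from (i) with $k=1$. For the second, note that $g_{n-1}(x,y)$ and $g_{n-1}(y,x)$ both equal the component of $\Gamma(\delta_{n-1}(x,y))$ that contains $x$ and $y$. Thus $M_{n-1}=J_{n-1}$, and Theorem 3-(i) applies.

(iii). The inclusions and the equality hold by definition, so it suffices to check that $\mathrm{conv}(M_1)$ is weakly hierarchical. Otherwise, there are $M_1$-convex subsets $A_1,A_2,A_3$ and elements $x_1,x_2,x_3$ such that $x_i\in A_j$ exactly when $i\ne j$. Renumber them so that $\delta(x_1,x_2)$ is the largest of the three dissimilarities. Then $x_3\in M_1(x_1,x_2)\subseteq A_3$, a contradiction. □

## 5. Discussion

The original proof of Theorem 3-(ii) compares $\delta_{\ell+1}(x,y)$ with $\delta_{\ell+1}(x,z)$ along an optimal path from $x\in A$ to an arbitrary $z\notin A$. It has to distinguish whether this path is a single edge, whether its last edge is heavier than all the others, and whether its second and penultimate vertices belong to $A$. The device of applying convexity at the second vertex of a path appears in the last subcase of that proof, and we owe it to Bertrand and Diatta.

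The simplification comes from proving a stronger inequality, $\delta_{\ell+1}(x,y)<\sigma(A)$, in which $z$ no longer occurs. One may then choose the walk so that it ends with a lightest edge leaving $A$, all its other steps being strictly lighter. Such a walk cannot leave $A$ before its last step, so none of the above alternatives arises. The same inequality yields Theorem 3-(i), so that Propositions 14 and 24 of [4], on which the original proof of that part depends, are not needed either.
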